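\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}

\newcommand{\vek}[1]{\mathbf{#1}}
\newcommand{\lit}{\operatorname{lit}}
\newcommand{\pre}{\operatorname{pre}}
\newcommand{\sh}{\operatorname{sh}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}

\title{Unit Refutation Complete Formulas Without Small Propagation
Complete Encodings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a unit refutation complete (URC) formula of length
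$O(n^8)$ such that every propagation complete (PC) encoding of the same
function has $n^{\Omega(\log n/\log\log n)}$ clauses. Propagation
completeness is required on all variables of the encoding. Apart from
this, its auxiliary variables and its clauses are arbitrary, and the
bound is unconditional. It follows that URC encodings are strictly more
succinct than PC encodings, which answers a question of Ku\v{c}era and
Savick\'y. It also follows that backdoor decomposable monotone circuits
with URC leaves are strictly more succinct than those with PC leaves.
\end{abstract}

\section{Introduction}

When a constraint is compiled into conjunctive normal form (CNF), one
wants unit propagation to find as many of its consequences as possible.
Two guarantees of this kind serve as target languages in knowledge
compilation~\cite{DM02}. A formula is \emph{unit refutation complete}
(URC)~\cite{V94} if unit propagation refutes every partial assignment
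that is inconsistent with it. It is \emph{propagation complete}
(PC)~\cite{BM12} if, in addition, unit propagation derives all literals
implied by a consistent partial assignment. A URC or PC \emph{encoding}
may use auxiliary variables, and the guarantee then covers these
variables too.

The two notions are algorithmically close. In a URC formula, we can test
whether a literal is implied by assuming its negation and running unit
propagation. It is natural to try to build this test into the formula
using auxiliary variables. If the guarantee is required only on the main
variables, this works with polynomial overhead and gives an encoding
maintaining generalized arc consistency (a GAC
encoding)~\cite{BKNW09,GK14}. To obtain a PC encoding, one would have to
add tests for the new variables, then for the variables used in those
tests, and so on. The question is whether some other construction avoids
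this regress.

Several results point in that direction. Ku\v{c}era and Savick\'y showed
that decomposable negation normal forms have PC encodings of polynomial
size~\cite{KS19}. They extended this to backdoor decomposable monotone
circuits (BDMCs), whose leaves are arbitrary PC encodings, and obtained
the parallel statement for URC encodings~\cite{KS21}. Without auxiliary
variables, URC formulas can be exponentially smaller than PC
formulas~\cite{BBCGKV13,GK13,KS20}. However, the separating formulas
of~\cite{KS20} have PC encodings of linear size, and that paper asks
whether every URC formula has a PC encoding of polynomial size. A
negative answer is one case of the strong form of the main conjecture of
Gwynne and Kullmann~\cite[Conjecture~9.11]{GK13}. The known
superpolynomial lower bounds for encodings with auxiliary
variables~\cite{BKNW09,GK14} are lower bounds on monotone circuits that
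test consistency. They hold for URC encodings as well, so they cannot
separate the two languages.

The main result of this paper is a negative answer. We give an explicit
URC formula of length $O(n^8)$, without auxiliary variables, all of whose
PC encodings have $n^{\Omega(\log n/\log\log n)}$ clauses. Hence the two
families of languages treated side by side in~\cite{KS21} are different:
URC encodings and URC-BDMCs are strictly more succinct than PC encodings
and PC-BDMCs.

The proof follows the regress. Suppose that the encoding has a literal
$g$ which can be false only if some condition $K$ holds. We assign main
variables so that $K$ becomes contradictory. A PC encoding must then
derive $g$. We would like to find, in this derivation, literals which can
be false only if $K$ and one further unlikely condition hold. After many
rounds, there would be too few literals to account for all models.

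The obstacle is that the encoding is free to let an intermediate literal
be false for either of two unrelated reasons. Setting such a literal to
false leaves a disjunction open, and we call this a \emph{fork}. We show
that a small encoding cannot have many independent forks, since they
would give a small monotone circuit for a function known to be
hard~\cite{GKRS19}. A halving argument then finds a partial assignment,
involving auxiliary variables, which resolves all forks of a round at
once and leaves enough freedom for the next round.

Two of the tools are adapted from other areas. The halving argument uses
the count of shattered sets due to Pajor~\cite{P85}, in the form applied
to partial concept classes in~\cite{AHHM21}. The lemma in
Section~\ref{sec:chains} combines the density restoring partition
of~\cite{GPW17} with a robust sunflower argument~\cite{R14,ALWZ21}, as is
done in lifting theorems for monotone circuits~\cite{GGKS18,LMMPZ22}. We
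prove both in the form we need.

\section{Definitions and Notation}

We write $[n]=\{1,\dots,n\}$, and logarithms are binary. A clause is a set
of literals and a CNF formula is a set of clauses. The \emph{length} of a
formula is the sum of the sizes of its clauses. The set of literals on
variables $\vek{x}$ is $\lit(\vek{x})$. A \emph{partial assignment} is a
set of literals with no complementary pair, and it is read as a
conjunction. We write $\varphi\vdash_1 h$ if unit propagation derives the
literal $h$ from $\varphi$, and $\varphi\vdash_1\bot$ if it derives a
contradiction.

\begin{definition}[URC and PC encodings]
A CNF formula $\varphi(\vek{x},\vek{y})$ is an \emph{encoding} of
$f(\vek{x})$ if
$f(\vek{x})\equiv(\exists\vek{y})\,\varphi(\vek{x},\vek{y})$. The variables
$\vek{x}$ are \emph{main} and the variables $\vek{y}$ are
\emph{auxiliary}. The encoding is
\begin{itemize}
\item \emph{URC} if $\varphi\land\alpha\models\bot$ implies
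$\varphi\land\alpha\vdash_1\bot$,
\item \emph{PC} if $\varphi\land\alpha\models h$ implies
$\varphi\land\alpha\vdash_1 h$ or $\varphi\land\alpha\vdash_1\bot$,
\end{itemize}
for all partial assignments $\alpha\subseteq\lit(\vek{x}\cup\vek{y})$ and
all $h\in\lit(\vek{x}\cup\vek{y})$. If $\vek{y}$ is empty, we speak of a
URC or PC \emph{formula}.
\end{definition}

The next lemma lets us pass from length to the number of clauses. It is
the usual autarky argument~\cite{AL86}, which is applied to general
encodings in~\cite[Proposition~30]{KPS26}.

\begin{lemma}\label{lem:aux}
If $f$ has a PC encoding with $q$ clauses, then it has a PC encoding with
at most $q$ clauses and at most $q$ auxiliary variables.
\end{lemma}
\begin{proof}
If there are more than $q$ auxiliary variables, choose a minimal set $Y$
of them which meets fewer than $|Y|$ clauses. Let $y\in Y$. By minimality
and Hall's theorem, the variables of $Y\setminus\{y\}$ can be matched to
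distinct clauses containing them. This matching uses all clauses which
meet $Y$, so some assignment to $Y$ satisfies all these clauses. Applying
it gives an encoding of $f$ with fewer auxiliary variables. This encoding
is PC, since partial assignments preserve propagation completeness. Now
repeat.
\end{proof}

We use two published results. The input of the monotone function
$\textsc{3Xor-Sat}_\nu$ has one bit for each equation
$z_{i_1}\oplus z_{i_2}\oplus z_{i_3}=v$ over $\nu$ boolean variables. Its
value is $1$ if the equations whose bits are $1$ have no common solution.

\begin{theorem}[G\"o\"os, Kamath, Robere, and Sokolov~\cite{GKRS19}]
\label{thm:xor}
There is $\gamma>0$ such that, for all large $\nu$, every monotone circuit
for $\textsc{3Xor-Sat}_\nu$ has size at least $2^{\nu^\gamma}$.
\end{theorem}

\begin{theorem}[Janson's inequality, see~{\cite[Theorem~2.14]{JLR00}}]
\label{thm:janson}
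Let $U$ contain each element of a finite set independently with
probability $1/2$, and let $\cP$ be a nonempty family of nonempty subsets
of this set. Put $\mu=\sum_{A\in\cP}2^{-|A|}$ and
$\Delta=\sum 2^{-|A\cup A'|}$, where the second sum is over all ordered
pairs of intersecting members of $\cP$, including equal ones. Then $U$
contains no member of $\cP$ with probability at most
$\exp(-\mu^2/(2\Delta))$.
\end{theorem}

\section{The Separating Formula and the Main Result}

Consider $n^2$ \emph{matrix variables} arranged in $n$ rows of length $n$.
A \emph{pair} consists of two distinct variables of the same row. A
\emph{rule} is a non-tautological clause
\begin{equation}\label{eq:rule}
\neg x\lor\neg z\lor\neg x'\lor\neg z'\lor h,
\end{equation}
where $\{x,z\}$ and $\{x',z'\}$ are pairs, possibly overlapping or equal,
and $h$ is a literal on a matrix variable. For every rule $C$ we introduce
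a variable $e_C$, called the \emph{switch} of $C$.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
group & clause & condition\\
\midrule
R & $x_1\lor\dots\lor x_n$ & $x_1,\dots,x_n$ is a row\\
S1 & $\neg e_C\lor C$ & $C$ is a rule\\
S2 & $e_C\lor\neg h$ & $C$ is a rule, $h\in C$\\
\bottomrule
\end{tabular}
\caption{The clauses of $\Psi_n$.}\label{tab:psi}
\end{table}

\begin{definition}
The formula $\Psi_n$ consists of the clauses in Table~\ref{tab:psi}. We
denote by $f_n$ the function it represents. The matrix variables and the
switches are all main variables of $f_n$.
\end{definition}

Thus $f_n$ says that each row contains a true variable and that each
switch equals the truth value of its rule. There are $O(n^8)$ rules, so
$\Psi_n$ has length $O(n^8)$.

\begin{proposition}\label{prop:urc}
The formula $\Psi_n$ is URC.
\end{proposition}
\begin{proof}
Let $\alpha$ be closed under unit propagation and falsify no clause. We
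extend it to a model. A row in which $\alpha$ makes no variable true has
an unassigned variable. In each such row, set one unassigned variable to
true. Set all other unassigned matrix variables to false. Give each
unassigned switch the value of its rule.

The clauses of group R hold, and it remains to check the switches assigned
by $\alpha$. If $\neg e_C\in\alpha$, then $\alpha$ falsifies $C$ because
of group S2. Suppose that $e_C\in\alpha$ and that $\alpha$ does not
satisfy $C$. Because of group S1, two literals of $C$ are unassigned. One
of them comes from a pair in~\eqref{eq:rule}, say $\neg x$. The variable
$z$ is either true in $\alpha$ or unassigned. In the first case we have
set $x$ to false. In the second case we have set at most one of $x,z$ to
true. So $C$ holds.
\end{proof}

We can now state the main result. It is proven in Section~\ref{sec:lower}
as a consequence of Theorem~\ref{thm:technical}.

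\begin{theorem}\label{thm:main}
Every PC encoding of $f_n$ has $n^{\Omega(\log n/\log\log n)}$ clauses.
\end{theorem}

\section{Relations to Other Target Compilation Languages}

A language $\mathbf{L}_1$ is \emph{at least as succinct} as $\mathbf{L}_2$
if every sentence of $\mathbf{L}_2$ has an equivalent sentence in
$\mathbf{L}_1$ that is at most polynomially longer. It is \emph{strictly
more succinct} if, moreover, the converse fails~\cite{DM02}. A BDMC is a
monotone circuit whose leaves are CNF encodings and in which the inputs of
each conjunction have disjoint sets of main variables. It is a PC-BDMC or
a URC-BDMC if its leaves are PC or URC encodings, respectively.

\begin{corollary}\label{cor:languages}
\leavevmode
\begin{enumerate}
\item URC encodings are strictly more succinct than PC encodings.
\item URC-BDMCs are strictly more succinct than PC-BDMCs.
\item GAC encodings are strictly more succinct than PC encodings.
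\item URC formulas and PC encodings are incomparable in succinctness.
\end{enumerate}
\end{corollary}
\begin{proof}
Every PC encoding is a URC encoding and a GAC encoding. The first item
thus follows from Proposition~\ref{prop:urc} and Theorem~\ref{thm:main}.
The formula $\Psi_n$ is a URC-BDMC with a single node, and every PC-BDMC
has a PC encoding of polynomial size~\cite{KS21}. This gives the second
item. The third holds because every URC formula has a GAC encoding of
polynomial size~\cite{BKNW09,GK14}. For the fourth, there are also
functions with PC encodings of linear size which require URC formulas of
exponential size~\cite[Theorem~3.4]{KS20}.
\end{proof}

In the notation of~\cite{GK13}, the first item separates
$\mathcal{UC}_1$ from $\mathcal{PC}_1$ for representations with auxiliary
variables under the absolute condition.

\section{Derivations and Forks}\label{sec:forks}

For the rest of the proof, $n$ is sufficiently large and
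$\varphi(\vek{x},\vek{y})$ is a PC encoding of $f_n$.

\subsection{Derivations}

Let $\Lambda=\lit(\vek{x}\cup\vek{y})\cup\{\bot\}$, where $\bot$ is always
false. A \emph{context} is any subset $\Gamma\subseteq\Lambda$. The formula
$\varphi$ is left implicit: a \emph{model of $\Gamma$} is a model of
$\varphi\land\Gamma$, the context is \emph{consistent} if it has a model,
and $\Gamma\models\chi$ means that $\chi$ holds in all its models. The
expression $\neg\bot$ is true and is omitted from contexts.

We describe the steps of unit propagation by their \emph{bodies}.
\begin{itemize}
\item For $h\in C\in\varphi$, the set
$\{\neg h'\mid h'\in C\setminus\{h\}\}$ is a body for $h$.
\item For $C\in\varphi$, the set $\{\neg h'\mid h'\in C\}$ is a body for
$\bot$. So is every complementary pair of literals.
\item The set $\{\bot\}$ is a body for every literal.
\end{itemize}
Let $\cB$ be the family of all bodies. If $B$ is a body for $h$, then
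$B\models h$. A \emph{derivation} from $\Gamma$ is a sequence of distinct
elements of $\Lambda$, each of which either belongs to $\Gamma$ or comes
with a body consisting of earlier elements. Since $\varphi$ is PC, we have
for every $g\in\Lambda$
\begin{equation}\label{eq:pc}
\Gamma\models g\quad\Longleftrightarrow\quad
\text{some derivation from $\Gamma$ ends with $g$.}
\end{equation}

A \emph{partner} of a matrix variable $x$ in $\Gamma$ is another variable
$z$ of the same row such that $z\in\Gamma$. Suppose that $x,x'$ have
partners $z,z'$ in $\Gamma$, and that $h$ is a literal on a matrix
variable different from the positive literals $x,x',z,z'$.
Then~\eqref{eq:rule} is a rule, and in every model of $\Gamma$ its switch
has the value of $x\land x'\to h$. We call it the \emph{switch of this
implication}. The case $x=x'$ is allowed.

\subsection{Parameters}

With $\gamma$ from Theorem~\ref{thm:xor}, put
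\begin{gather*}
r=\lfloor n^{1/8}\rfloor,\qquad
\lambda=\lceil(\log n)^2\rceil,\qquad
u=3\lambda,\qquad
\nu=\lambda^{\lceil 2/\gamma\rceil},\\
M=2\lambda^2\nu,\qquad
\beta=3\lambda^2M,\qquad
w=\lambda\beta.
\end{gather*}
All of these except $r$ are polylogarithmic in $n$. Let $k$ be the largest
integer with $(w+1)^{k+1}\le r$, and let $N=r^{k/2}$. Then
\begin{equation}\label{eq:par}
k=\Theta\Bigl(\frac{\log n}{\log\log n}\Bigr),\qquad
k\le\lambda/4,\qquad N\le 2^{\lambda},\qquad r^{uk}\le 2^{\lambda^2}.
\end{equation}
From now on we assume, aiming at a contradiction, that
\begin{equation}\label{eq:small}
|\Lambda|\le N\quad\text{and}\quad|\cB|\le N.
\end{equation}

\subsection{Forks}

For a set $A$ of variables, $\bigvee A$ denotes their disjunction and
$\neg A$ the set of their negations.

\begin{definition}[Fork]
A \emph{fork} under a context $\sigma$ is a triple $F=(\rho,A_0,A_1)$,
where $\rho$ is a context, $A_0$ and $A_1$ are sets of matrix variables
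each of which has a partner in $\rho$, and
\[
\sigma\cup\rho\models\textstyle\bigvee A_0\lor\bigvee A_1.
\]
The \emph{sides} of $F$ are the contexts $F^0=\rho\cup\neg A_1$ and
$F^1=\rho\cup\neg A_0$. Let $\tau\supseteq\sigma$. The fork is
\emph{resolved} under $\tau$ if $\tau\cup F^0$ or $\tau\cup F^1$ is
inconsistent. A set of forks is \emph{shattered} under $\tau$ if every
choice of one side of each of them is jointly consistent with $\tau$.
\end{definition}

Note that $\sigma\cup F^0\cup F^1$ is inconsistent. Note also that $F$ is
resolved under $\tau$ exactly when $\tau\cup\rho\models\bigvee A_0$ or
$\tau\cup\rho\models\bigvee A_1$.

\begin{lemma}\label{lem:shatter}
No set of $\nu$ forks under $\sigma$ is shattered under $\sigma$.
\end{lemma}
\begin{proof}
Suppose that the forks $F_i=(\rho_i,A_{i,0},A_{i,1})$, $i\in[\nu]$, are
shattered. Let $\Gamma=\sigma\cup\rho_1\cup\dots\cup\rho_\nu$. Consider an
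equation on $z_{i_1},z_{i_2},z_{i_3}$. For every $d\in\{0,1\}^\nu$
violating it, and all $x_j\in A_{i_j,d_{i_j}}$, $j=1,2,3$, associate with
the equation the switch of $x_1\land x_2\to\neg x_3$. For a system of
equations, let $E$ be the set of all switches associated with its
equations. We claim that $\Gamma\cup E$ is consistent if and only if the
system has a solution.

If $d$ is a solution, take a model of $\sigma\cup\bigcup_i F_i^{d_i}$. It
falsifies all variables in the sets $A_{i,1-d_i}$. A vector violating an
equation of the system differs from $d$ on a variable of this equation.
Hence the model satisfies all implications whose switches are in $E$.
Conversely, in a model of $\Gamma\cup E$ we can choose $d_i$ such that
$A_{i,d_i}$ contains a true variable. If $d$ violated an equation of the
system, one of the switches in $E$ would be false.

By~\eqref{eq:pc}, the system is unsolvable if and only if $\bot$ has a
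derivation from $\Gamma\cup E$. As in~\cite{BKNW09}, this is decided by a
monotone circuit. It has a gate for each $h\in\Lambda$ in each of the
rounds $0,\dots,|\Lambda|$. In round $0$, the gate is $1$ if $h\in\Gamma$,
and otherwise it is the disjunction of the input bits of the equations
associated with $h$. In a later round, the gate is $1$ if, in the previous
round, the gate of $h$ or all gates of a body for $h$ were $1$. The output
is the last gate of $\bot$. The size is
$O(N^3+N\nu^3)<2^{\lambda^2}\le2^{\nu^\gamma}$, contrary to
Theorem~\ref{thm:xor}.
\end{proof}

The next lemma resolves a large family of forks at once, while keeping a
part of a random assignment free.

\begin{lemma}\label{lem:resolve}
Let $\cF$ be a set of fewer than $2^{2\lambda^2}$ forks under $\sigma$.
Let $X_b$, $b\in\cA$, be independent random contexts, where $|\cA|=Md$.
Suppose that $\sigma\cup\bigcup_{b\in\cA}X_b$ is consistent with
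probability at least $\varepsilon>0$. Then there are a context
$\sigma'\supseteq\sigma$ and a set $\cA'\subseteq\cA$ of size $d$ such that
all forks in $\cF$ are resolved under $\sigma'$, and
$\sigma'\cup\bigcup_{b\in\cA'}X_b$ is consistent with probability at least
$2^{1-\beta}\varepsilon$.
\end{lemma}
\begin{proof}
For $\tau\supseteq\sigma$, let $\sh(\tau)$ be the number of subsets of
$\cF$ shattered under $\tau$. The empty set is counted if $\tau$ is
consistent. Lemma~\ref{lem:shatter} gives
$\sh(\sigma)\le(|\cF|+1)^{\nu-1}<2^M$. For every $F\in\cF$ we have
\begin{equation}\label{eq:pajor}
\sh(\tau\cup F^0)+\sh(\tau\cup F^1)\le\sh(\tau).
\end{equation}
Indeed, a set counted on the left does not contain $F$ and is shattered
under $\tau$. If it is counted twice, then its union with $\{F\}$ is
shattered under $\tau$ as well.

Split $\cA$ into sets $\cA_1,\dots,\cA_M$ of size $d$. Let $Z_j$ be the
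union of the contexts $X_b$ with $b\in\cA_1\cup\dots\cup\cA_j$, and let
$\mu_j(\tau)$ be the probability that $\tau\cup Z_j$ is consistent. Put
$\delta=2^{-2\lambda^2-1}$. Choose the least $j\in\{0,\dots,M\}$ for which
some $\tau\supseteq\sigma$ satisfies
\[
\mu_j(\tau)\ge\varepsilon\delta^{M-j}\quad\text{and}\quad\sh(\tau)<2^j,
\]
and fix such a $\tau$. The value $j=M$ qualifies with $\tau=\sigma$. The
value $j=0$ does not qualify, because a consistent $\tau$ has
$\sh(\tau)\ge1$.

By~\eqref{eq:pajor}, each $F\in\cF$ has a side $F^*$ with
$\sh(\tau\cup F^*)<2^{j-1}$. The minimality of $j$ gives
$\mu_{j-1}(\tau\cup F^*)<\varepsilon\delta^{M-j+1}$. Consider the event
that $\tau\cup Z_j$ is consistent and that $\tau\cup Z_{j-1}\cup F^*$ is
inconsistent for all $F\in\cF$. As $|\cF|\delta\le1/2$, its probability is
at least
\[
\varepsilon\delta^{M-j}/2\ge\varepsilon\delta^M\ge2^{1-\beta}\varepsilon.
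\]
Fix a value of $Z_{j-1}$ conditioned on which the event has at least this
probability. Then $\sigma'=\tau\cup Z_{j-1}$ and $\cA'=\cA_j$ have the
required properties.
\end{proof}

\section{Random Selections}\label{sec:chains}

This section contains a combinatorial lemma. Let $1\le s<k$, and let
$T_{i,l}$, for $i\in[r]$ and $l\in[s]$, be disjoint sets of $m=r^2$
variables each. We call them \emph{pools}. A \emph{selection} $\alpha$
chooses one variable $\alpha_{i,l}$ from each pool.

\begin{lemma}\label{lem:selection}
For each $B\in\cB$, let $\cG_B$ be a set of selections. Let $\pi$ be a
uniformly random assignment to the variables of the pools. With
probability at least $1-2^{-w/2}$, there is a selection $\alpha$ such that
\begin{enumerate}
\item all variables of $\alpha$ are true in $\pi$, and
\item for each $B$ with $\alpha\in\cG_B$, there is a set $I_B\subseteq[r]$
of size at most $w$ with the following property. For every $l\in[s]$, some
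$\alpha'\in\cG_B$ satisfies, for all $i$ and $l'$,
\begin{equation}\label{eq:template}
\pi(\alpha'_{i,l'})=1\iff i\in I_B\ \text{ or }\ l'<l.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\kappa=rs$ be the number of pools, and view selections as elements of
$[m]^\kappa$. We first split each $\cG_B$ into parts, independently of
$\pi$. Start with $\cR=\cG_B$. While $|\cR|\ge2^{-w}m^\kappa$, choose a
largest set $J$ of pools for which some $a\in[m]^J$ satisfies
\[
|\cP|\ge(2/m)^{|J|}|\cR|,\qquad\text{where }
\cP=\{\alpha\in\cR\mid\alpha_J=a\}.
\]
The empty set satisfies this, so $J$ exists. Remove the \emph{part} $\cP$
from $\cR$. Since $|\cP|\le m^{\kappa-|J|}$, we have $|J|\le w<\kappa$. No
pair $(J,a)$ is used twice, so $\cG_B$ has at most $(\kappa m+1)^w$ parts.
The selections left at the end are called \emph{exceptional}. Over all
$B$, they form at most an $N2^{-w}$ fraction of all selections.

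Fix a part $\cP$ with its set $J$, and prescribe a truth value for each
pool outside $J$. We bound the probability that no member of $\cP$ has the
prescribed values under $\pi$ in all these pools. Let $\alpha,\alpha'$ be
independent uniform members of $\cP$, and let $t$ be the number of pools
outside $J$ in which they agree. By the maximality of $J$, they agree on a
given set $J'$ of pools outside $J$ with probability at most
$(2/m)^{|J'|}$. Summing over $J'$ gives
\[
\mathbb{E}[2^t]\le(1+2/m)^\kappa\le1+4\kappa/m.
\]
Apply Theorem~\ref{thm:janson} to the members of $\cP$ restricted to the
pools outside $J$, with $U$ being the set of variables that have the value
prescribed for their pool. We have
\[
\Delta/\mu^2=\mathbb{E}\bigl[2^t\cdot\mathbf{1}_{t\ge1}\bigr]
\le2\,\mathbb{E}[2^t-1]\le8\kappa/m.
\]
So the probability in question is at most
$\exp(-m/(16\kappa))\le\exp(-r/(16k))$.

For each part, let $I$ be the set of indices $i$ such that $J$ contains
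some pool $T_{i,l'}$. For each $l\in[s]$, prescribe the values given
by~\eqref{eq:template} with $I$ in place of $I_B$. Except with probability
\[
p_1=N(\kappa m+1)^w\,k\,\exp(-r/(16k)),
\]
all these prescriptions are met outside $J$ by members of the respective
parts.

Now choose $\alpha$ by taking a uniformly random true variable from each
pool. If a pool has no true variable, take a uniformly random variable of
it. By symmetry, $\alpha$ is a uniform selection. Hence, except with
probability $p_2=\kappa2^{-m}+N2^{-w}$ over $\pi$, there is a selection
$\alpha$ that is not exceptional and has all its variables true.

If this $\alpha$ belongs to $\cG_B$, it lies in a part of $\cG_B$. Let
$I_B$ be the set $I$ of this part. All members of the part coincide with
$\alpha$ on $J$. Their variables in these pools are therefore true, as
required by~\eqref{eq:template}. Finally, $p_1+p_2\le2^{-w/2}$, because
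$r\ge n^{1/9}$, $N\le2^\lambda$, and $w$ is polylogarithmic with
$w\ge\lambda^2$.
\end{proof}

\section{Lower Bound on the Size of a PC Encoding}\label{sec:lower}

\subsection{Blocks and Covers}

For $s\in[k]$, let $D_s=wM^{k-s}$. Note that $D_1\le r$. We use $D_1$
\emph{blocks} of matrix variables. Block $b$ has $k$ \emph{layers}
$P_{b,1},\dots,P_{b,k}$. Each layer consists of $r$ variables in a row
reserved for it. One further row contains a variable $t_0$ and, for every
block $b$ and every $s\in[k-1]$, a separate family of pools $T_{i,l}$,
$i\in[r]$, $l\in[s]$, as in Section~\ref{sec:chains}. This uses at most
$rk+1$ rows and at most $r^4k^2+1$ variables of the last one, so
everything fits in the matrix.

Let $\sigma_0$ be the context which contains $t_0$ and sets to false the
unused variables in the rows of all layers. In a model of $\sigma_0$,
every layer contains a true variable. Every pool variable has the partner
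$t_0$ in $\sigma_0$.

We make the following independent random choices in each block $b$.
\begin{itemize}
\item In each layer $P_{b,l}$ we draw $w+1$ \emph{groups}. A group is a
$u$-tuple of independent uniform elements of the layer. Let $\xi_{b,l}$ be
the assignment to $P_{b,l}$ which makes exactly the drawn variables true.
\item For each $s\in[k-1]$, let $\pi_{b,s}$ be a uniform assignment to the
pools belonging to $b$ and $s$.
\end{itemize}
The groups of a layer are pairwise disjoint except with probability
$((w+1)u)^2/r\le1/(8k)$. For $s\in[k]$, a context $\sigma$, and a set $\cA$
of blocks, define
\[
X_b^s=\bigcup_{l=1}^k\xi_{b,l}\cup\bigcup_{s'=s}^{k-1}\pi_{b,s'},\qquad
\omega_s(\sigma,\cA)=\Pr\Bigl[\sigma\cup\bigcup_{b\in\cA}X_b^s
\text{ is consistent}\Bigr].
\]

Fix a block $b$. A \emph{history} of length $s$ is a sequence
$H=(S_1,\dots,S_s)$ with $S_l\in(P_{b,l})^u$. We also use $H$ and $S_l$ for
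the contexts consisting of the variables occurring in them, taken
positively. For $c\in[w+1]^s$, let $H_c$ be the random history that
consists of the $c_l$-th group of layer $l$, for $l\in[s]$. A
\emph{pattern} for $H$ is a formula
\[
K=\textstyle\bigvee W_1\land\dots\land\bigvee W_s,
\]
where $W_l\subseteq P_{b,l}$ has at most $w$ elements and is disjoint from
$S_l$. Every variable of $W_l$ thus has a partner in $H$.

A \emph{list} is a sequence of distinct elements of $\Lambda$, so it has
at most $N$ entries. Let $\pre(g)$ be the set of entries preceding the
entry $g$. A model \emph{stops at $g$} if $g$ is the first entry that it
falsifies.

\begin{definition}[Cover]
An \emph{$s$-cover} of block $b$ under $\sigma$ consists of a set $\cH$ of
histories of length $s$ and a list $L_H$ for each $H\in\cH$. Some entries
of $L_H$ are \emph{marked} with a pattern for $H$. We require the
following.
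\begin{description}
\item[(C1)] If the entry $g$ of $L_H$ is marked with $K$, then every model
of $\sigma\cup H$ that stops at $g$ satisfies $K$.
\item[(C2)] With probability at least $1-s/(4k)$, the groups in layers
$1,\dots,s$ have this property: for every model of
$\sigma\cup\xi_{b,1}\cup\dots\cup\xi_{b,s}$ there is $c\in[w+1]^s$ such
that $H_c\in\cH$ and the model stops at a marked entry of $L_{H_c}$.
\end{description}
\end{definition}

A cover under $\sigma$ is also a cover under any larger context.

\subsection{The Bound}

\begin{theorem}\label{thm:technical}
For large $n$, no PC encoding of $f_n$ satisfies~\eqref{eq:small}.
\end{theorem}
\begin{proof}
Assume~\eqref{eq:small}. Proposition~\ref{prop:exists} below gives a
context $\sigma$ and a set $\cA$ of $D_k=w$ blocks, each of which has a
$k$-cover under $\sigma$, such that $\omega_k(\sigma,\cA)\ge2^{-k\beta}$.
The contexts $X_b^k$ are independent, so Proposition~\ref{prop:unlikely}
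below gives $\omega_k(\sigma,\cA)\le2^{-w}$. This contradicts
$w=\lambda\beta>k\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $f_n$ has a PC encoding with $q$ clauses. By
Lemma~\ref{lem:aux}, it has one for which $|\Lambda|$ and $|\cB|$ are
$O((q+n^8)^2)$. By Theorem~\ref{thm:technical}, one of them exceeds
$N=r^{k/2}=n^{\Omega(\log n/\log\log n)}$. Hence
$q=n^{\Omega(\log n/\log\log n)}$.
\end{proof}

\begin{proposition}\label{prop:unlikely}
If block $b$ has a $k$-cover under $\sigma$, then $\sigma\cup X_b^k$ is
consistent with probability at most $1/2$.
\end{proposition}
\begin{proof}
The property in (C2) fails with probability at most $1/4$. Suppose that it
holds and that $\sigma\cup X_b^k$ is consistent. By (C1), there is $c$
such that $H_c\in\cH$ and $X_b^k$ satisfies a pattern of $L_{H_c}$.

Fix $c$ and condition on $H_c$. This determines the list. For a given
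pattern of this list, each $W_l$ is disjoint from the group chosen by $c$.
So $W_l$ has to contain one of the other $wu$ draws in its layer, which
has probability at most $uw^2/r$. The layers are independent. The union
bound over $c$ and the entries of the list gives at most
\[
(w+1)^k\,N\Bigl(\frac{uw^2}{r}\Bigr)^k
=\Bigl(\frac{(w+1)uw^2}{\sqrt r}\Bigr)^k\le\frac14.\qedhere
\]
\end{proof}

\subsection{Construction of the Covers}

We extend a cover by making each of its patterns contradictory and looking
at the resulting derivation. The following lemma is the only place where
we need $\varphi$ to be PC and not merely URC. In it, and in the proof
after it, we write $P_{b,s+1}=\{q_1,\dots,q_r\}$ and
$q_I=\bigvee_{i\in I}q_i$.

\begin{lemma}\label{lem:derive}
Let $1\le s<k$, and consider an $s$-cover of block $b$ under
$\sigma\supseteq\sigma_0$. Let $g$ be an entry of $L_H$ marked with
$K=\bigwedge_l\bigvee W_l$, and let $\Gamma=\sigma\cup H\cup\pre(g)$. With
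probability at least $1-2^{-w/2}$ over $\pi=\pi_{b,s}$, there are a set
$E$ of switches and a derivation from $\Gamma\cup E$ ending with $g$ such
that the following holds.
\begin{enumerate}
\item[(a)] For each $e\in E$ there is $i\in[r]$ with
$\Gamma\cup\pi\cup\{\neg e\}\models q_i$.
\item[(b)] For each body $B$ used in the derivation there is
$I_B\subseteq[r]$ of size at most $w$ such that, for all $h\in B$ and
$l\in[s]$,
\[
\Gamma\cup\pi\cup\{\neg h\}\models\textstyle\bigvee W_l\lor q_{I_B}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For a selection $\alpha$ from the pools of $b$ and $s$, let $E(\alpha)$
consist of the switches of the following implications, for all $i\in[r]$:
\begin{align*}
p&\to\alpha_{i,1} && (p\in W_1),\\
\alpha_{i,l-1}\land p&\to\alpha_{i,l} && (2\le l\le s,\ p\in W_l),\\
\alpha_{i,s}&\to\neg q_i.
\end{align*}
These switches exist, since the variables on the left have partners in
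$\{t_0\}\cup H$. Together with $K$, the implications make all $q_i$ false,
which is impossible in a model of $\sigma_0$. By (C1), a model of $\Gamma$
falsifying $g$ satisfies $K$. Hence $\Gamma\cup E(\alpha)\models g$ for
every $\alpha$.

Let $\cG_B$ be the set of selections $\alpha$ such that
$\Gamma\cup E(\alpha)$ entails all members of $B$. Take $\alpha$ and the
sets $I_B$ from Lemma~\ref{lem:selection}, and put $E=E(\alpha)$.
By~\eqref{eq:pc}, some derivation from $\Gamma\cup E$ ends with $g$. Every
body $B$ used in it has $\alpha\in\cG_B$.

All variables of $\alpha$ are true in $\pi$. So only an implication of the
last type can fail in a model of $\Gamma\cup\pi$, and then $q_i$ is true.
This proves (a).

For (b), consider a model of $\Gamma\cup\pi$ which falsifies both
$\bigvee W_l$ and $q_{I_B}$. Take $\alpha'\in\cG_B$
satisfying~\eqref{eq:template} for this $l$. We check that the model
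satisfies all implications defining $E(\alpha')$. For $i\in I_B$, all their
right-hand sides are true. For $i\notin I_B$, the implications with
right-hand side $\alpha'_{i,l'}$ hold for $l'<l$, because this variable is
true. They hold for $l'=l$, because all $p\in W_l$ are false. The remaining
implications have a false pool variable on the left. Thus the model
satisfies $\Gamma\cup E(\alpha')$, and therefore all members of $B$.
\end{proof}

\begin{proposition}\label{prop:exists}
For each $s\in[k]$ there are a context $\sigma\supseteq\sigma_0$ and a set
$\cA$ of $D_s$ blocks such that every block in $\cA$ has an $s$-cover under
$\sigma$, and $\omega_s(\sigma,\cA)\ge2^{-(s-1)\beta}$.
\end{proposition}
\begin{proof}
For $s=1$, take $\sigma_0$ and all blocks. Every outcome of the random
choices extends to a model of $f_n$, and so of $\varphi$. Hence
$\omega_1=1$. Let $\cH$ contain all histories $H=(S_1)$. Let $L_H$ consist
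of the literals $\neg p$ for $p\in P_{b,1}$, and mark $\neg p$ with the
pattern $p$ if $p$ does not occur in $S_1$. Then (C1) is clear. Every model
of $\sigma_0$ stops at some $\neg p$. If the groups are pairwise disjoint,
one of them avoids $p$. This gives (C2).

Now assume that the statement holds for some $s<k$, with $\sigma$ and
$\cA$. We proceed in five steps.

\medskip\noindent\emph{Step 1: fixing the derivations.}
Consider all triples $(b,H,g)$, where $b\in\cA$ and $g$ is a marked entry
of the list $L_H$ of block $b$. By~\eqref{eq:par}, there are at most
$r2^{\lambda^2}N\le2^{2\lambda^2}$ of them. The conclusion of
Lemma~\ref{lem:derive} fails for some triple with probability at most
$2^{2\lambda^2-w/2}\le2^{-k\beta-1}$. This is at most half of
$\omega_s(\sigma,\cA)$. We can therefore fix the assignments $\pi_{b,s}$,
$b\in\cA$, so that the conclusion holds for all triples and the context
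$\sigma_1=\sigma\cup\bigcup_{b\in\cA}\pi_{b,s}$ satisfies
\[
\omega_{s+1}(\sigma_1,\cA)\ge2^{-(s-1)\beta-1}.
\]
For each triple, fix the set $E$, the derivation, and the sets $I_B$.

\medskip\noindent\emph{Step 2: resolving the forks.}
Take a triple $(b,H,g)$ with pattern $\bigwedge_l\bigvee W_l$, a body $B$
used in its derivation, $h\in B$, $l\in[s]$, and $j\in[r]\setminus I_B$.
By Lemma~\ref{lem:derive}(b),
\begin{equation}\label{eq:fork}
\bigl(\,H\cup\pre(g)\cup\{\neg h,q_j\},\ W_l,\ \{q_i\mid i\in I_B\}\,\bigr)
\end{equation}
is a fork under $\sigma_1$. The partners are supplied by $H$ and by $q_j$.
The number of these forks is at most
$r2^{\lambda^2}N\cdot N^2kr<2^{2\lambda^2}$. Apply
Lemma~\ref{lem:resolve} to them and to the random contexts $X_b^{s+1}$. We
obtain $\sigma'\supseteq\sigma_1$ and a set $\cA'\subseteq\cA$ of $D_{s+1}$
blocks such that all forks~\eqref{eq:fork} are resolved under $\sigma'$ and
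\[
\omega_{s+1}(\sigma',\cA')\ge2^{-s\beta}.
\]
It remains to construct an $(s+1)$-cover under $\sigma'$ of a given block
$b\in\cA'$.

\medskip\noindent\emph{Step 3: choosing the literals to keep.}
Fix $H\in\cH$. For an entry $g$ of $L_H$ marked with $K$, put
$\Gamma_g=\sigma'\cup H\cup\pre(g)$. For $h\in\Lambda$, let
\[
J_g(h)=\{j\in[r]\mid\Gamma_g\cup\{\neg h,q_j\}\models K\}.
\]
If $h$ belongs to a body $B$ used in the derivation of $g$, then
\begin{equation}\label{eq:other}
\Gamma_g\cup\{\neg h,q_j\}\models q_{I_B}\qquad
\text{for all }j\notin J_g(h).
\end{equation}
This is trivial for $j\in I_B$. For other $j\notin J_g(h)$, some
$\bigvee W_l$ is not entailed by the context on the left. The corresponding
fork~\eqref{eq:fork} is resolved, so $q_{I_B}$ is entailed.

Say that $h$ is \emph{kept for $g$} if $|J_g(h)|\ge r/2$. By (C1), $g$
itself is kept. Call a tuple $S\in(P_{b,s+1})^u$ \emph{admissible for $H$}
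if the following holds for all marked entries $g$ and all $h\in\Lambda$.
If $h$ is kept for $g$, then $S$ contains some $q_j$ with $j\in J_g(h)$.
Otherwise, $S$ contains some $q_j$ with $j\notin J_g(h)$. Each of these
conditions asks $S$ to meet a fixed set containing at least half of the
layer. So a random group is inadmissible with probability at most
$N^22^{-u}\le2^{-\lambda}$.

\medskip\noindent\emph{Step 4: the new lists.}
In $L_H$, replace each marked entry $g$ by the subsequence of its
derivation formed by the elements kept for $g$. We call this subsequence
the \emph{segment} of $g$. It ends with $g$. Give each element $h$ of the
segment a set $I(h)$ as follows.
\begin{itemize}
\item If $h\in\Gamma_g$, then $I(h)=\emptyset$.
\item Otherwise, if $h\in E$, then $I(h)=\{i\}$ with $i$ from
Lemma~\ref{lem:derive}(a).
\item Otherwise, $h$ was derived using a body $B$, and $I(h)=I_B$.
\end{itemize}
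Finally, delete every entry that repeats an earlier one. This does not
change the place where any model stops. Call the resulting list $L'_H$.
Note that it does not depend on any choice of $S$.

Let $S$ be admissible for $H$, and consider a model of $\sigma'\cup H\cup S$
which stops in $L'_H$ at an element $h$ of the segment of $g$. We claim
that the model satisfies
\begin{equation}\label{eq:newpattern}
K\land q_{I(h)},
\end{equation}
where $K$ is the pattern of $g$. The model satisfies $\pre(g)$, and hence
$\Gamma_g$. Since $h$ is kept and false, admissibility gives $K$. Clearly
$h\notin\Gamma_g$. If $h\in E$, then $q_{I(h)}$ holds by
Lemma~\ref{lem:derive}(a). Otherwise, some element $h'$ of the body $B$ of
$h$ is false. This element is not kept for $g$, as it would then precede
$h$ in the list. By admissibility, some $q_j$ with $j\notin J_g(h')$ is
true. So $q_{I_B}$ holds by~\eqref{eq:other}, and the claim is proven.

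The new set of histories consists of all $(H,S)$ with $H\in\cH$ and $S$
admissible for $H$. The list of $(H,S)$ is $L'_H$. An entry $h$ is marked
if it belongs to a segment and no $q_i$ with $i\in I(h)$ occurs in $S$. Its
pattern is~\eqref{eq:newpattern}. The claim gives (C1).

\medskip\noindent\emph{Step 5: verification of \textup{(C2)}.}
Suppose that the groups satisfy these three conditions:
\begin{itemize}
\item the property in (C2) holds for the old cover,
\item the groups of layer $s+1$ are pairwise disjoint,
\item every group of layer $s+1$ is admissible for every $H_c\in\cH$ with
$c\in[w+1]^s$.
\end{itemize}
The layers are independent, so the probability that this fails is at most
\[
\frac{s}{4k}+\frac1{8k}+(w+1)^{s+1}2^{-\lambda}\le\frac{s+1}{4k}.
\]
Consider a model of $\sigma'\cup\xi_{b,1}\cup\dots\cup\xi_{b,s+1}$. For
some $H=H_c\in\cH$, it stops at a marked entry $g$ of $L_H$. It falsifies
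the last element of the segment of $g$, and it satisfies all unmarked
entries of $L_H$ that precede $g$. Thus in $L'_H$ it stops at an element
$h$ of some segment. There are $w+1$ disjoint groups in layer $s+1$, and
$|I(h)|\le w$. So some group $S$ contains no $q_i$ with $i\in I(h)$. This
group is admissible for $H$, and $h$ is marked in the list of $(H,S)$.
This proves (C2) and completes the induction.
\end{proof}

\section{Conclusion and Further Research}

We have shown that the URC formula $\Psi_n$, of length $O(n^8)$, has no PC
encoding with $n^{o(\log n/\log\log n)}$ clauses. Auxiliary variables can
therefore not always turn refutation completeness into propagation
completeness at polynomial cost, once the guarantee has to cover these
variables too. Together with the results of~\cite{KS21}, this shows that
PC and URC encodings form two distinct levels of succinctness, each closed
under decomposable monotone circuits.

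Our lower bound is quasi-polynomial, and we do not know whether the gap
can be exponential. The loss occurs in Lemma~\ref{lem:resolve}, which
keeps only a $1/M$ fraction of the blocks in each round. It would be
interesting to know whether $f_n$, or even every function with a small URC
encoding, has a PC encoding of quasi-polynomial size. The proof depends on
the positive row clauses of $\Psi_n$, so it gives no lower bound for Horn
formulas. It also leaves open the separations of the higher levels of the
hierarchies $\mathcal{PC}_k$ and $\mathcal{UC}_k$ of~\cite{GK13} with
unrestricted auxiliary variables.

\end{document}
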